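\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hb}{\mathcal{H}_\beta}
\newcommand{\Risk}{\operatorname{Risk}}

\begin{document}

\title{Minimax Estimation of Hawkes Intensities with\\ Adaptive Time Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of training a recurrent model is proportional to the number of time steps. For event data, Tan, Xie and Cheng reduce this number by merging empty dyadic intervals. We determine how much such a reduction can achieve. The data are $n$ independent univariate linear Hawkes sequences on a unit horizon, started from an empty past, with a nonnegative kernel of known H\"older smoothness $\beta>0$. The learner sees only the time stamps and the event counts between them. It is scored by the integrated squared error of the intensity on a new, fully observed sequence. For every average budget of $M\ge5$ steps per sequence, we find the minimax risk up to constants for three kinds of grids. Reaching the full-data rate $n^{-2\beta/(2\beta+1)}$ takes $\Theta(n^{1/(2\beta+1)})$ steps per sequence if each step is chosen from previously recorded counts, $\Theta(\log n)$ steps on dyadic grids, and $O(1)$ steps on unrestricted grids. Combined with a moment estimator, dyadic merging therefore shortens the sequences exponentially, and no other dyadic rule does better in order. We also find the minimax risk for the first kind of grid when every sequence must respect the budget.
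\end{abstract}

\section{Introduction}

We study how many \emph{time steps} are needed to learn the intensity of a self-exciting point process. A recurrent model reads an event sequence as a list of time stamps and counts, and it spends one network evaluation on each entry. A fine regular grid locates the events well, but almost all of its steps are empty. A coarse grid is cheap, but it blurs the delays between events, which are what the model has to learn.

Tan, Xie and Cheng \cite{TXC} address this conflict in their \emph{RNN-ODE-Adap} model. They start from a fine grid and merge dyadic intervals on which a monitor function is small. Their Hawkes experiments plot the error of the fitted intensity against the average number of steps, and the merged grids do better than regular ones. Their Hawkes theory concerns the population loss on a regular grid. It does not say how large the gain from merging is, or whether another grid would gain more. They also ask about schemes that are not tied to dyadic partitions.

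We answer these questions for $n$ independent univariate linear Hawkes sequences on $(0,1]$, with an empty past and a nonnegative $\beta$-H\"older kernel. We optimize over both the grid and the estimator. A grid is called \emph{predictable} if the length of each step is fixed when the step begins, using only the counts recorded so far. Regular grids, random grids, and rules that slow down after seeing an event are all predictable. Our contributions are the following.

\begin{itemize}
\item We prove the matching upper and lower bounds in Table \ref{tab:rates}. The lower bounds hold for every estimator based on the stamps and counts, and hence for every network and training method.

\item We show that the algorithm of \cite{TXC} is optimal in order among all dyadic rules, whatever their monitor function. Here the algorithm is run at full depth, and it is applied to a random fraction of the sequences when the budget is small. At the full-data rate, predictable grids need exponentially more steps, and removing the dyadic restriction saves exactly a factor of order $\log n$.

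\item The upper bounds are attained by a single moment estimator. We also explain why we do not use least squares on the merged grid: its unconstrained population minimizer diverges as the finest grid is refined.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Grid & Budget of $M$ steps & Minimax risk & $M$ needed for risk $O(r_n)$\\
\midrule
predictable & for every sequence & $r_n+(nM^2)^{-2\beta/(2\beta+3)}$ & $n^{1/(2\beta+1)}$\\
predictable & on average & $r_n+(nM)^{-2\beta/(2\beta+2)}$ & $n^{1/(2\beta+1)}$\\
dyadic & on average & $r_n+(nM/\log n)^{-2\beta/(2\beta+1)}$ & $\log n$\\
unrestricted & either & $r_n$ & $1$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude from Theorem \ref{thm:main}, for $n\ge2$ and $M\ge5$. Here $r_n=n^{-2\beta/(2\beta+1)}$.}
\label{tab:rates}
\end{table}

\subsection{Related Works}

\paragraph{Time Adaptivity.}
The data model, the merging rule and the measure of cost come from \cite{TXC}. That paper bounds the Euler error from above on a given grid, and proves no lower bound for competing grids. Gusev, Romanenkova and Zaytsev \cite{GRZ} study the information limits of sparsely observed neural controlled differential equations. They consider deterministic Lipschitz paths, and the uniform grid is minimax optimal in their signed-area problem. For event data we find that the type of grid changes the rate.

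\paragraph{Hawkes Processes.}
Nonparametric estimation from exact event times is well developed \cite{RBS,DRR}. The last row of Table \ref{tab:rates} is the usual nonparametric rate and is included as a benchmark. For counts on a regular grid, Kirchner \cite{Kir} gives an autoregressive estimator, and Cheysson and Lang \cite{CL} give a spectral estimator for parametric kernels. We are not aware of earlier minimax results in which the grid is optimized under a budget of steps.

\paragraph{Censored Data.}
Counts at inspection times are known as panel count data \cite{WZ}. A delay whose two endpoints are only bracketed is called doubly censored \cite{DGL}. It is known that interval censoring slows down density estimation; see Efromovich \cite{Efr} for current status data. Our lower bounds must also allow a growing number of sequentially chosen inspections and an unbounded number of interacting events.

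\paragraph{Communication Constraints.}
Barnes, Han and \"Ozg\"ur \cite{BHO} bound the trace of the Fisher information of a compressed sample and then apply the van Trees inequality \cite{GL}. For densities of smoothness $\beta\le1$ and $k$ bits per sample, they obtain the rate $r_n+(n2^k)^{-2\beta/(2\beta+2)}$. We follow their strategy, and our treatment of short dyadic records is the argument of their Theorem~1. Counting bits does not give our bounds for predictable grids, since $M$ counts can take exponentially many values even if each is $0$ or $1$. The two information bounds for predictable grids are the main new ingredient.

\section{Problem Setup}\label{sec:setup}

\subsection{Training Data and Time Grids}

A sequence $X=(\tau_1<\dots<\tau_m)$ is a point process on $(0,1]$ with counting function $N(t)$ and conditional intensity
\[
\lambda(t)=\mu+\sum_{\tau_u<t}\phi(t-\tau_u).
\]
Fix $\beta>0$ and let $d=\lceil\beta\rceil-1$. The norm $\|\phi\|_{C^\beta}$ on $[0,1]$ is the maximum of $\|\phi\|_\infty,\dots,\|\phi^{(d)}\|_\infty$ and the $(\beta-d)$-H\"older constant of $\phi^{(d)}$. The unknown parameter lies in
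\[
\Hb=\{(\mu,\phi):\ \tfrac12\le\mu\le2,\ \ \phi\ge0,\ \ \|\phi\|_{C^\beta}\le1\}.
\]
We write $\Phi(y)=\int_0^y\phi$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta$.

A grid $0=t_0<t_1<\dots<t_\ell=1$ has the steps $(t_{i-1},t_i]$. It turns $X$ into the \emph{record}
\[
Z=\big((t_1,N(t_1)),\dots,(t_\ell,N(t_\ell))\big),\qquad\text{of length } |Z|=\ell<\infty .
\]

\begin{definition}
Let $X_1,\dots,X_n$ be independent sequences, and let $\xi$ be an independent random seed whose law does not depend on $(\mu,\phi)$. A \emph{scheme} chooses the grid for $X_j$ as a measurable function of $\xi$, the earlier records $Z_1,\dots,Z_{j-1}$, and $X_j$.
\begin{itemize}
\item It is \emph{predictable} if each stamp $t_i$ depends on $X_j$ only through the first $i-1$ entries of $Z_j$.
\item It is \emph{dyadic} if every step has the form $((k-1)2^{-l},k2^{-l}]$ with integers $k,l$.
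\item It has \emph{hard budget} $M$ if $|Z_j|\le M$ always.
\item It has \emph{average budget} $M$ if $\sum_j\E|Z_j|\le nM$ for every parameter in $\Hb$.
\end{itemize}
\end{definition}

A dyadic or unrestricted scheme may inspect all of $X_j$ at no cost. The product $nM$ measures the number of recurrent updates per epoch, which is the notion of cost in \cite[Section 3.3]{TXC}.

\subsection{Prediction Task}

The learner receives $\xi,Z_1,\dots,Z_n$. It returns a measurable predictor $\hat\lambda(t)$, which is a function of $t$ and of the exact event times before $t$. On an independent test sequence we measure
\[
\Risk=\E\int_0^1\big(\hat\lambda(t)-\lambda(t)\big)^2dt ,
\]
where the expectation also covers the training data and the seed. The test history is exact, so this risk isolates the information lost in training. The \emph{minimax risk} of a class of schemes is the infimum of $\sup_{\Hb}\Risk$ over all schemes in the class and all learners.

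\section{Method}

Section \ref{sec:est} defines the estimator. Section \ref{sec:grids} gives one scheme for each row of Table \ref{tab:rates}, and Section \ref{sec:cost} checks their budgets.

\subsection{Estimation from the First Two Events}\label{sec:est}

Let $B$ be the smallest power of two with $B\ge d+2$, and let $K=2^L\ge B$. Divide the horizon into the \emph{cells} $C_i=((i-1)/K,i/K]$. For $i<i'$ let
\[
A_{i,i'}=\{m\ge2,\ \tau_1\in C_i,\ \tau_2\in C_{i'}\}.
\]
This event is determined by the values of $N$ at the endpoints of $C_i$ and $C_{i'}$.

\begin{definition}
A scheme has \emph{coverage} $\eta\in(0,1]$ at resolution $K$ if its seed contains i.i.d.\ random sets $\Omega_1,\dots,\Omega_n\subset\{1,\dots,K\}$ with the following two properties for all $i<i'$. First, $\Prob(\{i,i'\}\subset\Omega_j)=\eta$. Second, whenever $\{i,i'\}\subset\Omega_j$, the record $Z_j$ determines whether $X_j\in A_{i,i'}$.
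\end{definition}

On $0<s<t\le1$, the pair $(\tau_1,\tau_2)$ has density $\mu e^{-\mu s}w(t-s)$, where
\[
w(y)=w_{\mu,\phi}(y)=(\mu+\phi(y))\,e^{-\mu y-\Phi(y)} .
\]
For lags $l=1,\dots,K-1$ and a function $g$ on $[0,1]$, define
\begin{align*}
Y_l&=\frac{K^2}{n\eta(K-l)}\sum_{j=1}^n\sum_{i=1}^{K-l}\one\big\{\{i,i+l\}\subset\Omega_j,\ X_j\in A_{i,i+l}\big\},\\
(T_\mu g)_l&=\frac{K^2}{K-l}\sum_{i=1}^{K-l}\int_{C_i}\int_{C_{i+l}}\mu e^{-\mu s}g(t-s)\,dt\,ds .
\end{align*}
Then $\E Y=T_\mu w$. Let $Q$ be the fraction of sequences with no event, so that $\E Q=e^{-\mu}$. We take $(\hat\mu,\hat\phi)$ to minimize over $\Hb$ the contrast
\begin{equation}\label{eq:contrast}
(Q-e^{-\mu})^2+\|Y-T_\mu w_{\mu,\phi}\|_*^2,\qquad\text{where }\ \|y\|_*^2=K^{-2}\sum_{l=1}^{K-1}(K-l)y_l^2 .
\end{equation}
A minimizer exists because $\Hb$ is compact in the uniform topology. The predictor is $\hat\lambda(t)=\hat\mu+\sum_{\tau_u<t}\hat\phi(t-\tau_u)$.

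\subsection{Choice of Time Steps}\label{sec:grids}

Each of the following rules is applied independently to every sequence.

\begin{enumerate}[label=(\alph*)]
\item \emph{Sparse random grid.} Let $\Omega$ be a uniformly random subset of size $q=\min\{K,\lfloor(M-1)/2\rfloor\}$. The stamps are $0$, $1$ and the endpoints of the cells $C_i$ with $i\in\Omega$.

\item \emph{Regular grid on a subsample.} With probability $\min\{1,(M-1)/K\}$, use all $K$ cells as steps.

\item \emph{Dyadic merging.} With probability $\min\{1,(M-1)/(8L)\}$, start from the $K$ cells and merge upward through $L$ levels. A dyadic interval is merged unless it, or the cell immediately to its left, contains an event.

\item \emph{Stamps at events.} The stamps are $0$, $1$ and whichever of $\tau_1,\tau_2$ exist. Here $\Omega=\{1,\dots,K\}$.
\end{enumerate}

In (b) and (c), a selected sequence has $\Omega=\{1,\dots,K\}$. An unselected sequence gets the single step $(0,1]$ and has $\Omega=\emptyset$. The merging rule in (c) is Algorithm~1 of \cite{TXC}, with the count monitor of their Appendix~B.1 and a threshold in $(0,1)$.

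\subsection{Computational Complexity}\label{sec:cost}

Let $M\ge5$. Scheme (a) is predictable and has at most $2q+1\le M$ steps. Its coverage is $q(q-1)/(K(K-1))$, with $q\ge2$. Scheme (b) is predictable and has expected length at most $M$. Scheme (d) has at most three steps.

In a sequence selected by scheme (c), every occupied cell is a step. Each event prevents at most two merges per level, so the length is at most $1+2Lm$. Since $\E m<4$ by \eqref{eq:moments} below, the scheme has average budget $M$. The coverages of the four schemes satisfy, in order,
\begin{equation}\label{eq:coverage}
\frac1\eta\lesssim 1+\frac{K^2}{M^2},\qquad
\frac1\eta\lesssim 1+\frac KM,\qquad
\frac1\eta\lesssim 1+\frac{\log K}{M},\qquad
\eta=1 .
\end{equation}

\section{Theory}

We first bound the error of the estimator (Section \ref{sec:upper}) and the information in a record (Section \ref{sec:info}). Together these give the minimax rates (Section \ref{sec:rates}). Section \ref{sec:ls} treats least squares. The proofs are in Appendix \ref{app}.

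\subsection{Error of the Estimator}\label{sec:upper}

\begin{lemma}\label{lem:upper}
If a scheme has coverage $\eta$ at resolution $K=2^L\ge B$, then the estimator defined by \eqref{eq:contrast} satisfies
\[
\sup_{\Hb}\Risk\lesssim K^{-2\beta}+\frac K{n\eta}.
\]
\end{lemma}

The estimator matches exact cell probabilities and never rounds an event to a grid point. This is why its squared bias is $O(K^{-2\beta})$ for every $\beta$.

\subsection{Information in a Record}\label{sec:info}

Fix a smooth function $\psi$ with compact support in $(0,1)$, such that $\int\psi=0$ and $\int\psi^2=1$. For any integer $K\ge2$, let $\delta=1/(4K)$ and
\[
\psi_k(y)=\delta^{-1/2}\,\psi\big((y-\tfrac12)/\delta-k+1\big),\qquad k=1,\dots,K.
\]
These functions are orthonormal, and they are supported in disjoint intervals $D_k\subset(\frac12,\frac34)$ of length $\delta$. We use the submodel
\begin{equation}\label{eq:sub}
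\mu=1,\qquad \phi_\theta=\tfrac12+\sum_{k=1}^K\theta_k\psi_k,\qquad \theta\in[-\epsilon,\epsilon]^K,\qquad \epsilon=c_0K^{-\beta-1/2}.
\end{equation}
For a small enough $c_0=c_0(\beta)$, the submodel lies in $\Hb$ and $\frac14\le\phi_\theta\le\frac34$.

Let $p_\theta$ be the density of $X$, and let $S=\nabla_\theta\log p_\theta(X)\in\R^K$ be the score. For a deterministic rule $X\mapsto Z$, the trace of the Fisher information of the record is
\[
I_\theta(Z)=\E_\theta\big\|\E_\theta[S\mid Z]\big\|^2 .
\]

\begin{lemma}\label{lem:info}
The following bounds hold uniformly in $K\ge2$, $\theta\in[-\epsilon,\epsilon]^K$ and the rule.
\begin{enumerate}[label=(\alph*)]
\item If the rule is predictable and $|Z|\le M$ always, then $I_\theta(Z)\lesssim M^2/K$.
\item If the rule is predictable, then $I_\theta(Z)\lesssim\E_\theta|Z|$.
\item If the rule is dyadic, then $I_\theta(Z)\lesssim (K/\log K)\,\E_\theta|Z|$.
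\item The whole sequence has information $\E_\theta\|S\|^2\lesssim K$.
\end{enumerate}
\end{lemma}

\begin{remark}[Interpretation]
Two events, each located to within $1/K$, carry information of order $K$. A predictable rule with $M\le K$ steps locates both with probability of order $(M/K)^2$. A dyadic rule can always locate both, but it spends order $\log K$ steps to do so.
\end{remark}

\begin{remark}[Choice of the submodel]
Under an average budget, a rule can save its steps for rare sequences with many events. The submodel is designed so that this gains only a constant factor. The perturbation acts only at lags above $\frac12$, so it links events in the first half of the horizon to events in the second half. The constant part of the kernel raises the intensity after each event, which offsets the growth in the number of such pairs.
\end{remark}

\subsection{Minimax Rates}\label{sec:rates}

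\begin{theorem}\label{thm:main}
Consider the setting of Section \ref{sec:setup}, with $\beta>0$ and integers $n\ge2$ and $M\ge5$. Let $r_n=n^{-2\beta/(2\beta+1)}$. Up to factors depending only on $\beta$, the minimax risk over $\Hb$ equals
\begin{enumerate}[label=(\alph*)]
\item $r_n+(nM^2)^{-2\beta/(2\beta+3)}$ for predictable schemes with hard budget $M$;
\item $r_n+(nM)^{-2\beta/(2\beta+2)}$ for predictable schemes with average budget $M$;
\item $r_n+(nM/\log n)^{-2\beta/(2\beta+1)}$ for dyadic schemes with average budget $M$;
\item $r_n$ for unrestricted schemes with either budget.
\end{enumerate}
Each rate is attained by the estimator defined by \eqref{eq:contrast}, with the corresponding scheme of Section \ref{sec:grids} and a resolution depending on $n$, $M$ and $\beta$.
\end{theorem}

\begin{remark}[Optimality of dyadic merging]
Apply the merging rule of \cite{TXC} to every sequence, with $K\asymp n^{1/(2\beta+1)}$. The average length is then $O(\log n)$, and Lemma \ref{lem:upper} gives risk $O(r_n)$. By (c), no dyadic scheme achieves this risk with average length $o(\log n)$. By (b), predictable schemes need average length of order $n^{1/(2\beta+1)}$.
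\end{remark}

\begin{remark}[Total cost for a desired accuracy]
Suppose that $n$ and $M\ge5$ can both be chosen. As $\varepsilon\to0$, the smallest cost $nM$ that achieves risk $\varepsilon$ has order
\[
\varepsilon^{-1-1/\beta}\ \ \text{(predictable)},\qquad
\varepsilon^{-1-1/(2\beta)}\log(1/\varepsilon)\ \ \text{(dyadic)},\qquad
\varepsilon^{-1-1/(2\beta)}\ \ \text{(unrestricted)}.
\]
A polynomial gap therefore remains even when the supply of sequences is unlimited.
\end{remark}

\begin{remark}[Reacting to past counts]
The optimal schemes in (a) and (b) do not look at the data. Refining the grid \emph{after} an event has been recorded can thus improve only constants. The gain in (c) comes from refining the step in which the event occurs.
\end{remark}

\subsection{Least Squares on the Merged Grid}\label{sec:ls}

Because the merged grid is not predictable, its step lengths carry information about the counts they enclose. Apply the merging rule of Section \ref{sec:grids}(c), through any number of levels from $1$ to $L$. Write $\Delta t_i=t_i-t_{i-1}$ and $x_i=N(t_i)-N(t_{i-1})$. A forward Euler model computes its output $F_i$ for step $i$ from $t_1,\dots,t_i$ and $x_1,\dots,x_{i-1}$. The step-weighted least-squares loss is
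\begin{equation}\label{eq:ls}
\E\sum_i\big(F_i-x_i/\Delta t_i\big)^2\Delta t_i .
\end{equation}

\begin{proposition}\label{prop:ls}
Fix a parameter in $\Hb$. Let $(F_i^*)$ minimize \eqref{eq:ls} over all functions $F_i$ of $t_1,\dots,t_i$ and $x_1,\dots,x_{i-1}$. Set $F^*(t)=F_i^*$ on $(t_{i-1},t_i]$. Then
\[
\E\int_0^1(F^*(t)-\lambda(t))^2dt\ge cK-C .
\]
\end{proposition}

The consistency statement in \cite[Theorem 4.2 and Remark 4.3]{TXC} is made for a regular grid. The proposition shows that it does not carry over to the merged grid when the predictor is unconstrained. It makes no claim about a particular network of fixed size.

\section{Discussion}

For the Hawkes class $\Hb$, we have determined the best tradeoff between intensity error and average sequence length on predictable, dyadic and unrestricted grids. At the full-data rate, dyadic merging is exponentially shorter than any predictable grid. A different monitor function can improve it only by a constant, and a non-dyadic grid can improve it only by a logarithm.

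These results count time steps. They do not count the work of scanning the raw events or of minimizing \eqref{eq:contrast}. Our estimator uses the empty initial history and the value of $\beta$, and it is not a trained recurrent network. It remains open to find a training objective for RNN-ODE models that provably attains the rate in Theorem \ref{thm:main}(c). The lower bounds apply to every class of intensities that contains $\Hb$, but larger nonlinear classes may have slower rates.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}\label{app}

\subsection{Proofs in Section \ref{sec:upper}}

On $\Hb$ we have $\lambda(t)\le2+N(t-)$. By thinning, $N$ is dominated by a birth process $\bar N$ with rate $2+\bar N(t-)$. The variable $\bar N(s)$ is negative binomial, with mean $2(e^s-1)$ and variance $2e^s(e^s-1)$. Moreover, $\E[\bar N(1)+2\mid\bar N(s)]=e^{1-s}(\bar N(s)+2)$. It follows that
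\begin{equation}\label{eq:moments}
\E m<4,\qquad \E[mN(s)]\le Cs\quad(0\le s\le1).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $w$ and $\hat w$ correspond to the true and the estimated parameter, and put $g=\hat w-w$. We have $0\le w,\hat w\le3$ and $\|g\|_{C^\beta}\le C$.

\emph{Step 1: the stochastic error.}
For each $j$, the inner sum in $Y_l$ is a Bernoulli variable, because the events $A_{i,i+l}$ are disjoint. Its mean is at most $6\eta(K-l)/K^2$. These variables are independent across $j$, so
\[
\operatorname{Var}Y_l\le\frac{6K^2}{n\eta(K-l)} .
\]
Also $\operatorname{Var}Q\le1/n$. The contrast at the true parameter therefore has mean at most $7K/(n\eta)$. By minimality and the triangle inequality,
\[
\E\big[(e^{-\hat\mu}-e^{-\mu})^2+\|T_{\hat\mu}\hat w-T_\mu w\|_*^2\big]\le28K/(n\eta).
\]
Since $|\partial_\mu(\mu e^{-\mu s})|\le1$, we have $\|T_{\hat\mu}\hat w-T_\mu\hat w\|_*\le3|\hat\mu-\mu|$. Hence
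\begin{equation}\label{eq:stoch}
\E\big[(\hat\mu-\mu)^2+\|T_\mu g\|_*^2\big]\lesssim K/(n\eta).
\end{equation}

\emph{Step 2: inverting $T_\mu$.}
We claim that
\begin{equation}\label{eq:invert}
\int_0^1(1-y)g(y)^2dy\lesssim\|T_\mu g\|_*^2+K^{-2\beta}.
\end{equation}
Let $V_1,V_2$ be independent variables on $[0,1]$, where $V_2$ is uniform and $V_1$ has density proportional to $e^{-\mu v/K}$. Put $V=V_2-V_1\in[-1,1]$. Rescaling the cells gives
\[
(T_\mu g)_l=c_l\,\E_V\, g\big((l+V)/K\big),
\]
where $c_l\ge e^{-2}/2$ is an average of $\mu e^{-\mu s}$.

Consider a block $[a/K,(a+B)/K]$ with $a\in\{0,B,\dots,K-B\}$. By Taylor's theorem there is a polynomial $P$ of degree at most $d$ with
\[
g((a+z)/K)=P(z)+O(K^{-\beta}),\qquad 0\le z\le B.
\]
Let $\tilde P(z)=\E_VP(z+V)$. In the monomial basis, the map $P\mapsto\tilde P$ is triangular, with unit diagonal and bounded entries. Its inverse is therefore bounded uniformly in $\mu$ and $K$. At the $B-1\ge d+1$ points $z=1,\dots,B-1$ we have $\tilde P(z)=(T_\mu g)_{a+z}/c_{a+z}+O(K^{-\beta})$. Polynomial interpolation gives, for every $y$ in the block,
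\[
g(y)^2\lesssim\sum_{l=a+1}^{a+B-1}(T_\mu g)_l^2+K^{-2\beta}.
\]
For these $y$ and $l$ we have $1-y\le(K-a)/K\le B(K-l)/K$. Multiplying by $1-y$, integrating over the block and summing over the blocks proves \eqref{eq:invert}.

\emph{Step 3: from $w$ to $\lambda$.}
We have
\[
\mu+\phi(y)=\frac{w(y)}{1-\int_0^yw},\qquad 1-\int_0^yw=e^{-\mu y-\Phi(y)}\ge e^{-3},
\]
and the same holds for the estimates. Thus $f=\hat\phi-\phi$ satisfies $|f(y)|\lesssim|\hat\mu-\mu|+|g(y)|+\int_0^y|g|$. By Cauchy--Schwarz, $(1-y)(\int_0^y|g|)^2\le\int_0^1(1-z)g(z)^2dz$. Hence
\[
\int_0^1(1-y)f(y)^2dy\lesssim(\hat\mu-\mu)^2+\int_0^1(1-y)g(y)^2dy .
\]
Now fix the training data and average over the test sequence. Cauchy--Schwarz and \eqref{eq:moments} give
\[
\E\int_0^1\Big(\sum_{\tau_u<t}f(t-\tau_u)\Big)^2dt
\le\int_0^1f(y)^2\,\E[mN(1-y)]\,dy
\lesssim\int_0^1(1-y)f(y)^2dy .
\]
Combining these bounds with \eqref{eq:stoch} and \eqref{eq:invert} proves the lemma.
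\end{proof}

\subsection{Proofs in Section \ref{sec:info}}

We work in the submodel \eqref{eq:sub} and omit $\theta$ from expectations. On the simplex of sequences with $m$ events, the density is \cite[Section 7.2]{DVJ}
\[
p_\theta=\prod_{v=1}^m\lambda(\tau_v)\,\exp\Big(-1-\sum_{u=1}^m\Phi_\theta(1-\tau_u)\Big).
\]
The bounds on $\phi_\theta$ give
\[
\max\{1,v/4\}\le\lambda(\tau_v)\le\tfrac34(v+1),\qquad p_\theta\le b_m:=(3/4)^m(m+1)!\,.
\]
The simplex has volume $1/m!$. So for every nonnegative function $H$ of the set of events,
\begin{equation}\label{eq:dom}
\E H(X)\le\sum_{m\ge0}(m+1)(3/4)^m\,\E H(\{U_1,\dots,U_m\}),
\end{equation}
where the $U_i$ are independent and uniform on $[0,1]$.

The score is $S=\sum_{u<v}S^{uv}-S^0$, where
\[
S^{uv}_k=\frac{\psi_k(\tau_v-\tau_u)}{\lambda(\tau_v)},\qquad
S^0_k=\sum_{u=1}^m\int_0^{1-\tau_u}\psi_k .
\]
The primitive of $\psi_k$ vanishes outside $D_k$ and is bounded by $\delta^{1/2}$. Therefore
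\begin{equation}\label{eq:parts}
\|S^0\|^2\le\frac{m^2}K,\qquad \|S^{uv}\|^2\le\frac{CK}{v^2},\qquad S^{uv}=0\ \text{ unless }\ \tau_u\le\tfrac12<\tau_v .
\end{equation}
In particular $\|\nabla p_\theta\|\le C\sqrt K\,m^2b_m$. This bound is integrable over all simplices, so we may differentiate under the integral sign. For a record with countably many values, this gives the usual formula $I_\theta(Z)=\sum_z\|\nabla\Prob_\theta(Z=z)\|^2/\Prob_\theta(Z=z)$.

\begin{lemma}\label{lem:score}
\begin{enumerate}[label=(\roman*)]
\item $\E\langle y,S\rangle^2\le C\|y\|^2$ for all $y\in\R^K$.
\item $\|S\|^2\le CK+W$ for a random variable $W\ge0$ with $\E W\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\psi_y=\sum_ky_k\psi_k$ and $g(t)=\sum_{\tau_u<t}\psi_y(t-\tau_u)$. Then $\langle y,S\rangle=\int_0^1(g/\lambda)(dN-\lambda\,dt)$. We apply the martingale isometry, Cauchy--Schwarz and the bound $\lambda(t)\ge N(t-)/4$:
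\[
\E\langle y,S\rangle^2=\E\int_0^1\frac{g^2}\lambda\,dt
\le4\,\E\int_0^1\sum_{\tau_u<t}\psi_y(t-\tau_u)^2dt\le4\,\E m\,\|y\|^2 .
\]

(ii) Let $r=N(\frac12)$. By \eqref{eq:parts},
\[
\sum_{u<v}\|S^{uv}\|^2\le CK\,r\sum_{v>r}v^{-2}\le CK .
\]
The vectors $S^{uv}$ and $S^{u'v'}$ are orthogonal unless the gaps $\tau_v-\tau_u$ and $\tau_{v'}-\tau_{u'}$ differ by at most $\delta$. Let $\Gamma$ count the couples of distinct pairs whose gaps are this close. Then
\[
\|S\|^2\le CK+CK\Gamma+2m^2/K .
\]
Of two distinct pairs of uniform points, one contains a point that is not in the other. Conditionally on all the remaining points, its gap has density at most $2$. So the two gaps are within $\delta$ with probability at most $4\delta=1/K$. There are at most $m^4$ couples, so \eqref{eq:dom} gives $\E\Gamma\le C/K$. Take $W=CK\Gamma+2m^2/K$.
\end{proof}

Lemma \ref{lem:info}(d) follows at once from part (ii).

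\begin{proof}[Proof of Lemma \ref{lem:info}(a)]
The number $m=N(1)$ is a function of $Z$. By Cauchy--Schwarz and \eqref{eq:parts},
\[
\|\E[S\mid Z]\|^2\le2m^2\sum_{u<v\le m}\|\E[S^{uv}\mid Z]\|^2+2m^2/K .
\]
Since $\sum_{m\ge2}m^4b_m/(m-2)!<\infty$, it suffices to prove, for fixed $u<v\le m$, that
\begin{equation}\label{eq:pair}
\E\big[\one\{N(1)=m\}\,\|\E[S^{uv}\mid Z]\|^2\big]\le\frac{2b_m}{(m-2)!}\,\frac{M^2}K .
\end{equation}

Let $\tau'$ be the ordered list of the other $m-2$ events, and write $(s,t)=(\tau_u,\tau_v)$. By Jensen's inequality, the left side of \eqref{eq:pair} can only increase if we also condition on $\tau'$ and on whether $s\le\frac12<t$. It is therefore at most
\begin{equation}\label{eq:slices}
\int\sum_R\frac{\big\|\int_RS^{uv}p_\theta\,ds\,dt\big\|^2}{\int_Rp_\theta\,ds\,dt}\;d\tau' .
\end{equation}
Here $\tau'$ ranges over a simplex of volume $1/(m-2)!$. For fixed $\tau'$, the \emph{slice} is the set of pairs $(s,t)$ with $s\le\frac12<t$ that have ranks $u$ and $v$ in the sequence. The sum is over the level sets $R$ of $Z$ in the slice that have positive area.

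\emph{The level sets are rectangles.}
Let $z$ be a record that the rule can produce. By predictability and induction on the steps, a sequence has record $z$ exactly when its counts at the stamps of $z$ are those listed in $z$. This condition confines each ordered event to a prescribed interval. The slice also restricts $s$ and $t$ to intervals separately, because $s<t$ holds automatically. Hence $R=J_1\times J_2$ for two intervals $J_1,J_2$.

\emph{There are at most $M^2$ level sets.}
Label a point of the slice by the numbers $i,i'\le M$ of the steps that contain $s$ and $t$. The count at the $q$-th stamp is
\[
N(t_q)=\#\{\text{points of }\tau'\text{ in }(0,t_q]\}+\one\{i\le q\}+\one\{i'\le q\}.
\]
The stamp $t_q$ is determined by the earlier entries. By induction on $q$, the label determines the whole record.

\emph{Each level set contributes at most $2b_m/K$.}
Since $t>\frac12$, all lags measured from $t$ are below $\frac12$, where $\phi_\theta=\frac12$. So on $R$ the factors $\lambda(\tau_{v'})$ with $v'\ne v$ do not depend on $t$, and $\Phi_\theta(1-t)=(1-t)/2$. It follows that
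\[
p_\theta/\lambda(\tau_v)=\rho(s)\,e^{t/2}\quad\text{on }R,\qquad\text{with }\ 0<\rho(s)\le p_\theta\le b_m .
\]
Put $\gamma(t)=e^{t/2}\one_{J_2}(t)$ and $G(y)=\int_{J_1}\rho(s)\gamma(s+y)\,ds$. Then $\int_RS^{uv}_kp_\theta=\langle\psi_k,G\rangle$. The function $\gamma$ has integral at most $2|J_2|$ and total variation at most $4$ on $\R$. By Young's inequality, $G\in H^1(\R)$ and
\[
\|G\|_2\le2|J_2|\,\|\rho\|_{L^2(J_1)},\qquad\|G'\|_2\le4\|\rho\|_{L^2(J_1)} .
\]
Bessel's inequality bounds $\sum_k\langle\psi_k,G\rangle^2$ by $\|G\|_2^2$. Since $\int\psi_k=0$, the Poincar\'e inequality on each $D_k$ also bounds it by $\delta^2\|G'\|_2^2$. Taking the geometric mean of the two bounds,
\[
\sum_k\langle\psi_k,G\rangle^2\le8\delta\,|J_2|\int_{J_1}\rho^2\le\frac{2b_m}K\int_Rp_\theta .
\]
Substituting this into \eqref{eq:slices} proves \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}(b)]
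Let $X^-=(\tau_1,\dots,\tau_r)$ be the events in $(0,\frac12]$. Their law does not depend on $\theta$, so $S$ is also the score of the conditional law given $X^-$. By Jensen's inequality, $I_\theta(Z)$ is at most the expected information of $Z$ in this conditional model.

Given $X^-$, the intensity on $(\frac12,1]$ is
\[
\nu(t)+\tfrac12\big(N(t-)-r\big),\qquad\text{where }\ \nu(t)=1+\sum_{u\le r}\phi_\theta(t-\tau_u)\ge\frac r4 .
\]
This is a Markov birth process. In the cluster picture of \cite{HO}, immigrants arrive at rate $\nu(t)$ after time $\frac12$, and each immigrant or descendant gives birth at rate $\frac12$.

The entries of $Z$ with stamps up to $\frac12$ are determined by $X^-$. For any later step, let $(a,b]$ be its intersection with $(\frac12,1]$. By predictability, $a$, $b$ and $N(a)$ are determined by $X^-$ and the earlier entries. By the Markov property, the conditional probability of a record is the product of the transition probabilities of the increments $N(b)-N(a)$. The scores of these transitions are martingale differences. Hence the information of $Z$ is at most the expected sum of the informations of the transitions. When the number of steps is unbounded, this follows by truncation and Fatou's lemma.

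\emph{One transition.}
The offspring of the individuals present at time $a$ have a law that does not depend on $\theta$, and they are independent of the new immigrants. An immigrant that arrives at $t\in(a,b]$ has a family of size $i\ge1$ at time $b$ with probability
\[
q_i(t)=e^{-(b-t)/2}\big(1-e^{-(b-t)/2}\big)^{i-1}\le4^{1-i}.
\]
Set $q_i=0$ outside $(a,b]$. The numbers of new families of sizes $i=1,2,\dots$ are independent Poisson variables with means $\Lambda_i=\int\nu q_i$. Together with the offspring of the older individuals, they determine the increment. The information of the transition is therefore at most $\sum_i\|\nabla\Lambda_i\|^2/\Lambda_i$.

We have $\partial_{\theta_k}\Lambda_i=\langle\psi_k,G_i\rangle$, where $G_i(y)=\sum_{u\le r}q_i(\tau_u+y)$. Let $\omega$ be the largest number of points of $X^-$ in an interval of length $b-a$. At each $y$, at most $\omega$ terms of $G_i(y)$ are nonzero. By the Bessel and Cauchy--Schwarz inequalities,
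\[
\|\nabla\Lambda_i\|^2\le\|G_i\|_2^2\le\omega r\int q_i^2\le4^{1-i}\,\omega r\int q_i\le4^{2-i}\,\omega\Lambda_i .
\]
Summing over $i$, the transition has information at most $6\omega$.

\emph{Summing over the steps.}
Let $\sigma$ be the smallest length of an interval that contains three points of $X^-$, with $\sigma=\infty$ if $r\le2$. If $b-a<\sigma$, then $\omega\le2$. Otherwise $\omega\le r\le r(b-a)/\sigma$. The lengths $b-a$ sum to $\frac12$, so
\[
I_\theta(Z)\le12\,\E|Z|+3\,\E[r/\sigma].
\]
The range of three independent uniform points has density $6y(1-y)$, so its reciprocal has mean $3$. Bound $1/\sigma$ by the sum of the reciprocal ranges of all triples of events. Then \eqref{eq:dom} gives
\[
\E[r/\sigma]\le3\sum_mm^4(m+1)(3/4)^m<\infty .
\]
Since $|Z|\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}(c)]
Let $q=\frac18\log_2K$. Call a record \emph{short} if its length and its total count are both at most $q$. A dyadic grid with $\ell$ steps corresponds to a full binary tree with $\ell$ leaves, and there are at most $4^{\ell-1}$ such trees. So there are at most $4^q$ dyadic grids with $\ell\le q$. Each of them admits $\binom{\ell+\lfloor q\rfloor}{\ell}\le4^q$ count vectors with total at most $q$. Hence there are at most $16^q=\sqrt K$ short records.

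For any record $z$, Lemma \ref{lem:score}(i) and Cauchy--Schwarz give
\[
\big\|\E[S\,\one\{Z=z\}]\big\|^2=\sup_{\|y\|=1}\big(\E[\langle y,S\rangle\one\{Z=z\}]\big)^2\le C\,\Prob(Z=z).
\]
So each record contributes at most $C$ to $I_\theta(Z)$, as in \cite[Theorem 1]{BHO}. The short records contribute at most $C\sqrt K$ in total.

By Jensen's inequality, Lemma \ref{lem:score}(ii) and Markov's inequality, the other records contribute at most
\[
\E\big[\|S\|^2\,\one\{Z\text{ is not short}\}\big]\le CK\,\frac{\E|Z|+\E m}{q}+C .
\]
The claim follows because $|Z|\ge1$, $\E m<4$ and $\sqrt K\lesssim K/\log K$.
\end{proof}

\subsection{Proofs in Section \ref{sec:rates}}

We use the van Trees inequality in the following form; see \cite{GL} and the proof of Theorem~3 in \cite{BHO}. Suppose that the data have a density that is continuously differentiable in $\theta\in[-\epsilon,\epsilon]^K$, with a score of mean zero. Suppose also that the trace of the Fisher information is at most $\mathcal I$ for every $\theta$. Then every estimator $\hat\theta$ satisfies
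\begin{equation}\label{eq:vt}
\sup_\theta\E_\theta\|\hat\theta-\theta\|^2\ge\frac{K^2}{\mathcal I+\pi^2K/\epsilon^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In cases (a), (b), (c) and (d) respectively, let
\[
\kappa=(nM^2)^{1/(2\beta+3)},\qquad(nM)^{1/(2\beta+2)},\qquad(nM/\log n)^{1/(2\beta+1)},\qquad\infty .
\]
Put $K_*=\min\{n^{1/(2\beta+1)},\kappa\}\ge1$. In every case the claimed rate has the order of $K_*^{-2\beta}$.

\emph{Upper bounds.}
Choose a power of two $K\in[BK_*,2BK_*)$, so that $\log K\lesssim\log n$. By Lemma \ref{lem:upper} and \eqref{eq:coverage}, the risk is at most a constant times $K^{-2\beta}+K/n$ plus, in the four cases,
\[
\frac{K^3}{nM^2},\qquad\frac{K^2}{nM},\qquad\frac{K\log n}{nM},\qquad0 .
\]
Each of these terms is $O(K_*^{-2\beta})$.

\emph{Reduction to estimating $\theta$.}
For the lower bounds, use the submodel \eqref{eq:sub} with $K=\lceil K_*\rceil+1\in[2,3K_*]$. We may assume that the risk is finite. Let $\hat\lambda(t\mid s)$ be the prediction at time $t$ when the history consists of one event at time $s$. This history has density $e^{-t-\Phi_\theta(t-s)}\ge e^{-2}$, and the true intensity is then $1+\phi_\theta(t-s)$. Hence
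\[
\Risk\ge e^{-2}\,\E\int_0^{1/4}\int_{1/2}^{3/4}\big(\hat\lambda(s+y\mid s)-1-\phi_\theta(y)\big)^2dy\,ds .
\]
Define $\hat\theta_k=4\int_0^{1/4}\int_{1/2}^{3/4}\psi_k(y)\,\hat\lambda(s+y\mid s)\,dy\,ds$. The functions $(s,y)\mapsto2\psi_k(y)$ are orthonormal on this rectangle and are orthogonal to constants. Bessel's inequality gives $\Risk\ge\frac14e^{-2}\,\E\|\hat\theta-\theta\|^2$. By \eqref{eq:vt},
\begin{equation}\label{eq:final}
\sup_{\Hb}\Risk\gtrsim\frac{K^2}{\mathcal I+K^{2\beta+2}},
\end{equation}
where $\mathcal I$ is a uniform bound on the information of any data that determine $\hat\lambda$. It remains to obtain $\mathcal I\lesssim K^{2\beta+2}$.

\emph{The case $K_*=n^{1/(2\beta+1)}$.}
The data $(\xi,X_1,\dots,X_n)$ determine $\hat\lambda$. Lemma \ref{lem:info}(d) gives $\mathcal I\lesssim nK\le K^{2\beta+2}$. In particular, this covers case (d).

\emph{The case $K_*=\kappa$.}
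Use the data $(\xi,Z_1,\dots,Z_n)$. Given $\xi$, the records take countably many values, because there are countably many dyadic grids and because a predictable record is determined by its counts and the earlier records. Given $\xi$ and $Z_1,\dots,Z_{j-1}$, the record $Z_j$ is obtained from the independent sequence $X_j$ by a deterministic rule. The conditional scores of the records are thus martingale differences, and their informations add.

Apply Lemma \ref{lem:info} to each conditional rule, take expectations and use the budget. In cases (a), (b) and (c) respectively, this gives
\[
\mathcal I\lesssim\frac{nM^2}K,\qquad\mathcal I\lesssim nM,\qquad\mathcal I\lesssim\frac{nMK}{\log K}.
\]
Since $K\ge\kappa$, the first two quantities are at most $K^{2\beta+2}$. The third is at most $K^{2\beta+2}\log n/\log K$. In that case $K^{2\beta+1}\ge n/\log n\ge\sqrt n$, so $\log n/\log K\le4\beta+2$.

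In all cases, \eqref{eq:final} now gives $\sup_{\Hb}\Risk\gtrsim K^{-2\beta}\asymp K_*^{-2\beta}$.
\end{proof}

\subsection{Proofs in Section \ref{sec:ls}}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
The loss \eqref{eq:ls} can be minimized separately for each value of the arguments of $F_i$. This gives
\[
F_i^*=\E[x_i\mid t_1,\dots,t_i,x_1,\dots,x_{i-1}]/\Delta t_i .
\]
Suppose that step $i$ is an even-numbered cell $C_{2k}$ and that all earlier counts are zero. The interval $C_{2k-1}\cup C_{2k}$ was not merged, although there is no event before $C_{2k}$. So $C_{2k}$ must contain an event, and $F_i^*\ge K$. On such a sequence $\int_0^1(F^*)^2\ge K$.

This situation occurs whenever the first event falls in an even-numbered cell. The density of $\tau_1$ is at least $e^{-2}/2$ on $(0,1]$, so this has probability at least $e^{-2}/4$. Also $\E\int_0^1\lambda^2\le\E(2+m)^2\le C$ by \eqref{eq:moments}. The claim follows from $(F^*-\lambda)^2\ge\frac12(F^*)^2-\lambda^2$.
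\end{proof}

\end{document}
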